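# On the maximal Tukey depth of triangular and polygonal fuzzy sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy data are usually recorded as triangular, trapezoidal or polygonal fuzzy sets, but their median need not keep that shape. We ask how much fuzzy Tukey depth can be guaranteed for a summary that does keep it, and we obtain the exact constants. For fuzzy numbers that are polygonal on a grid of $\alpha$-levels with $k$ cells, the constant is $1/(2k+2)$. If the summary may also bend at the midpoints of the cells, the constant becomes $1/6$ for every $k\ge3$, and no finer fixed grid improves it. For triangular fuzzy sets in $\mathbb R^p$ it is $1/(p+1)^2$. For trapezoidal fuzzy sets in dimension $p\ge2$ it is zero: there is a trapezoidal fuzzy random variable with a median of depth at least $1/2$ for which every polygonal fuzzy set has depth zero.

## 1. Introduction

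The halfspace depth of Tukey (1975) measures how central a point is with respect to a distribution on $\mathbb R^d$. By the centerpoint theorem of Rado (1946), every distribution has a point of depth at least $1/(d+1)$, and this constant is optimal. The theorem underlies the robustness of the Tukey median (Donoho and Gasko, 1992).

González-de-la-Fuente, Nieto-Reyes and Terán (2022) extended the halfspace depth to fuzzy sets by means of support functions. On the real line, its maximizers are the $1$-medians of Sinova et al. (2012), which have depth at least $1/2$ (González-de-la-Fuente et al., 2023). More recently, González-de-la-Fuente et al. (2026) studied the continuity of this depth and proposed to compute it on dyadic grids of $\alpha$-levels. In their simulations, both the data and the reported approximate medians are triangular fuzzy numbers.

**Motivation:** A fuzzy set is normally stored through finitely many $\alpha$-levels, with linear interpolation between them (Báez-Sánchez et al., 2012). Means preserve this format, as do the M-estimators that can be written as weighted means (Sinova et al., 2016). The $1$-median does not. Moreover, interpolating it on a grid can reduce its depth from $1/2$ to $0$, however fine the grid is (Example 3.1). This raises the following question.

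*How deep can a fuzzy set be guaranteed to be if it must have the shape of the data, or be representable on a prescribed grid?*

Such a guarantee has a direct statistical meaning. Suppose a summary has sample depth $\tau$ and a fraction smaller than $\tau$ of the sample is contaminated. Then, at every level and in every direction, its support function stays within the range of the clean observations.

The only earlier guarantee that we know of is Rado's theorem applied to the vector of parameters. It gives $1/4$ for triangular fuzzy numbers and $1/(2k+3)$ for polygonal fuzzy numbers on $k$ cells, a bound that vanishes as the data are recorded more finely. It gives nothing for $p\ge2$, where even the triangular fuzzy sets form an infinite-dimensional class.

**Contributions:** On the real line, we show that the loss of depth is unavoidable on the grid of the data, and that a single dyadic refinement stops it. The guaranteed depth rises from $1/(2k+2)$ to $1/\min\{k+3,6\}$, and both values are exact. The main tool is a Helly-type theorem for two grids: if any six pointwise constraints can be met on a grid, then all of them can be met on its refinement. In $\mathbb R^p$ we obtain the exact constant $1/(p+1)^2$ for triangular fuzzy sets. For trapezoidal fuzzy sets with $p\ge2$ there is no guarantee, even if the grid is chosen after seeing the distribution.

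The passage between Helly numbers and depth bounds (Lemma 4.1) is classical; see Basu and Oertel (2017) and Molchanov and Nagy (2026, Theorem 2.7) for recent versions. Our two-grid theorem is a relative of Santaló's theorem on lines meeting parallel segments (see Danzer et al., 1963). The first step of its proof is a special case of the known structure of inconsistent systems with two variables per inequality (Shostak, 1981), which we derive directly.

**Organization of the paper.** Section 2 fixes the notation. Section 3 states the results and Section 4 proves them. Section 5 explains how to compute a deep polygonal fuzzy number from a sample, and Section 6 lists some remaining questions.

## 2. Preliminaries, on polygonal fuzzy sets

Let $\mathcal F_c(\mathbb R^p)$ be the class of fuzzy sets $A$ whose levels $A_\alpha$, $\alpha\in[0,1]$, are non-empty, compact and convex, with $A_0$ the closed support. The support function of $A$ is $s_A(u,\alpha)=\max_{z\in A_\alpha}\langle u,z\rangle$. Every real function that is sublinear in $u$, and continuous and non-increasing in $\alpha$, is the support function of such a set. The fuzzy Tukey depth of $A$ with respect to a fuzzy random variable $\mathcal X$ is
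$$
D_{FT}(A;\mathcal X)=\inf_{u\in\mathbb S^{p-1},\,\alpha\in[0,1]}\min\big\{\mathbb P(s_{\mathcal X}(u,\alpha)\le s_A(u,\alpha)),\ \mathbb P(s_{\mathcal X}(u,\alpha)\ge s_A(u,\alpha))\big\}.
$$
We call $\mathcal X$ *continuous* if each $s_{\mathcal X}(u,\alpha)$, $u\in\mathbb S^{p-1}$, has a continuous distribution. We call it *bounded* if $\mathcal X_0$ always lies in a fixed ball.

A *grid* is a finite set $S\subset[0,1]$ containing $0$ and $1$. Its *cells* are the closed intervals between consecutive points. A grid $T$ *halves* $S$ if $S\subseteq T$ and each cell of $T$ is at most half as long as the cell of $S$ containing it.

**Definition 2.1.** A fuzzy set $A\in\mathcal F_c(\mathbb R^p)$ is *polygonal on $S$*, written $A\in\mathcal P_p(S)$, if every $s_A(u,\cdot)$ is affine on each cell of $S$. It is *trapezoidal* if $A\in\mathcal P_p(\{0,1\})$. It is *triangular*, written $A\in\mathcal T_p$, if in addition $A_1$ is a single point $b$, its *apex*. Equivalently, $A_\alpha=b+(1-\alpha)C$ for a compact convex set $C\ni0$.

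For $p=1$ these are the usual polygonal, trapezoidal and triangular fuzzy numbers.

**Definition 2.2.** For two such classes $\mathcal A\subseteq\mathcal B$, the *centerpoint constant* is
$$
c(\mathcal A,\mathcal B)=\inf_{\mathcal X}\ \sup_{B\in\mathcal B}D_{FT}(B;\mathcal X),
$$
where $\mathcal X$ ranges over the fuzzy random variables with values in $\mathcal A$.

A *constraint* on $A$ is an inequality $s_A(u,\alpha)\le y$ or $s_A(u,\alpha)\ge y$, with $u\neq0$, $\alpha$ and $y$ fixed.

We use three standard facts.

- *Helly's theorem.* Finitely many convex sets in $\mathbb R^d$ have a common point if any $d+1$ or fewer of them do.
- *Farkas' lemma.* If finitely many affine inequalities $\phi_i\ge0$ have no common solution, then some non-negative combination of the $\phi_i$ is identically $-1$.
- *Compactness.* In each class of Definition 2.1, the members whose $0$-level lies in a given compact set form a compact set for uniform convergence of support functions. This is Blaschke's selection theorem applied to finitely many levels.

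## 3. Main results

### 3.1. Polygonal fuzzy numbers

The obvious candidate for a deep element of $\mathcal P_1(T)$ is the $1$-median interpolated on $T$. It carries no guarantee.

**Example 3.1.** Let $W$ be uniform on a cell of $T$ with midpoint $w$. Let $\mathcal X$ be the continuous triangular fuzzy random number with levels
$$
\mathcal X_\alpha=\big[\alpha^2-(W-\alpha)^2,\ 2W-W^2+1-\alpha\big],
$$
and let $A$ be its value at $W=w$. For $\alpha\in T$ both endpoints are monotone in $W$. So $A$ is the interpolated $1$-median, and its depth computed only on the levels in $T$ is $1/2$. However, $\min\mathcal X_w<w^2=\min A_w$ almost surely, and hence $D_{FT}(A;\mathcal X)=0$.

The next result gives what the best candidate achieves.

**Theorem 3.2.** *Let $S$ be a grid with $k$ cells, and let $T$ be any grid that halves $S$. Then*
$$
c(\mathcal P_1(S),\mathcal P_1(S))=\frac1{2k+2},\qquad c(\mathcal P_1(S),\mathcal P_1(T))=\frac1{\min\{k+3,\,6\}}.
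$$
*In both cases every $\mathcal X$ admits an element of at least the stated depth, and the infimum is attained by a continuous $\mathcal X$.*

This settles the question for every pair of the dyadic grids $S_m=\{i/2^m:0\le i\le2^m\}$ used by González-de-la-Fuente et al. (2026).

**Corollary 3.3.** *For $l\ge m\geq 0$, the constant $c(\mathcal P_1(S_m),\mathcal P_1(S_l))$ takes the following values.*

| | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| $l=m$ | $1/4$ | $1/6$ | $1/(2^{m+1}+2)$ |
| $l>m$ | $1/4$ | $1/5$ | $1/6$ |

The lower bounds come from a deterministic statement.

**Theorem 3.4.** *Let $S$ be a grid with $k$ cells, and let $\mathcal C$ be a finite family of constraints on fuzzy numbers.*

*(i) If any $2k+2$ or fewer of them have a common solution in $\mathcal P_1(S)$, then $\mathcal C$ has a solution in $\mathcal P_1(S)$.*

*(ii) If any $\min\{k+3,6\}$ or fewer of them have a common solution in $\mathcal P_1(S)$, then $\mathcal C$ has a solution in $\mathcal P_1(T)$ for every $T$ that halves $S$.*

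### 3.2. Triangular fuzzy sets in $\mathbb R^p$

Although $\mathcal T_p$ is infinite-dimensional for $p\ge2$, it has a positive centerpoint constant, which is the square of Rado's.

**Theorem 3.5.** *Every fuzzy random variable $\mathcal X$ with values in $\mathcal T_p$ admits $A\in\mathcal T_p$ with*
$$
D_{FT}(A;\mathcal X)\ge\frac1{(p+1)^2}.
$$
*For every $p\ge1$ there is a continuous such $\mathcal X$ for which no $A\in\mathcal T_p$ has larger depth.*

### 3.3. Trapezoidal fuzzy sets in $\mathbb R^p$

On the line, triangular and trapezoidal data share the constant $1/4$. In higher dimensions, allowing the core $A_1$ to be more than a point removes every guarantee.

**Theorem 3.6.** *For every $p\ge2$ there is a bounded trapezoidal fuzzy random variable $\mathcal X$ such that:*

*(i) some $M\in\mathcal F_c(\mathbb R^p)$ has $D_{FT}(M;\mathcal X)\ge1/2$;*

*(ii) $D_{FT}(A;\mathcal X)=0$ whenever the functions $s_A(u,\cdot)$ are all affine on a common interval of positive length.*

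*In particular, $c(\mathcal P_p(S),\mathcal P_p(T))=0$ for all grids $S\subseteq T$. This constant remains zero if the infimum is restricted to continuous fuzzy random variables.*

## 4. Proofs of the results in Section 3

**Lemma 4.1.** *Let $\mathcal A\subseteq\mathcal B$ be classes from Definition 2.1, and let $\mathcal X$ take values in $\mathcal A$.*

*(a) Suppose that a finite family of constraints has a solution in $\mathcal B$ whenever any $N$ or fewer of them have one in $\mathcal A$. Then $D_{FT}(B;\mathcal X)\ge1/N$ for some $B\in\mathcal B$.*

*(b) Suppose that $\mathcal X$ is bounded and violates each of finitely many constraints with probability at most $\tau$, and that these constraints have no common solution in $\mathcal B$. Then $D_{FT}(\cdot\,;\mathcal X)\le\tau$ on $\mathcal B$. The same bound holds for some continuous fuzzy random variable with values in $\mathcal A$.*

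*Proof.* (a) Consider all the constraints that $\mathcal X$ violates with probability less than $1/N$. Any $N$ of them hold for some value of $\mathcal X$, so every finite subfamily has a solution in $\mathcal B$. The family includes $2p$ constraints confining the $0$-level to a large cube. By compactness, some $B\in\mathcal B$ satisfies the whole family.

Suppose that $\mathbb P(s_{\mathcal X}(u,\alpha)\le s_B(u,\alpha))<1/N$. Then $\mathbb P(s_{\mathcal X}(u,\alpha)<y)<1/N$ for some $y>s_B(u,\alpha)$, so $B$ violates a member of the family, a contradiction. The other tail is symmetric.

(b) Each $B\in\mathcal B$ violates one of the constraints, say $s(u,\alpha)\ge y$. Then $\mathbb P(s_{\mathcal X}(u,\alpha)\le s_B(u,\alpha))\le\tau$.

For the last claim, let $\mathcal X^\varepsilon$ be the translate of $\mathcal X$ by $\varepsilon W$, where $0<\varepsilon\le1$ and $W$ is independent of $\mathcal X$ and uniform on the unit ball. It is continuous and takes values in $\mathcal A$. If $D_{FT}(B;\mathcal X^\varepsilon)>\tau$, then $B$ satisfies each constraint up to an error $\varepsilon\|u\|$, and $B_0$ lies in a ball not depending on $\varepsilon$. If such $B\in\mathcal B$ existed for arbitrarily small $\varepsilon$, a limit point would satisfy all the constraints. ∎

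Call a family of $N$ constraints *critical* for $(\mathcal A,\mathcal B)$ if it has no solution in $\mathcal B$, while any $N-1$ of its members have a solution in $\mathcal A$. Choosing one of these $N$ solutions uniformly at random, we can apply (b) with $\tau=1/N$.

For $p=1$ we unfold a fuzzy number $A$ into a non-decreasing function on $[0,1]\cup[2,3]$:
$$
f(x)=\min A_x\quad(0\le x\le1),\qquad f(x)=\max A_{3-x}\quad(2\le x\le3).
$$
The *$S$-knots* are the points of $S\cup(3-S)$. Consecutive knots bound $2k$ *$S$-cells* and the *gap* $[1,2]$. Thus $\mathcal P_1(S)$ becomes the set of non-decreasing functions that are affine on each $S$-cell, and a constraint takes the form $f(x)\le y$ or $f(x)\ge y$.

### Proof of Theorem 3.4

Let $T\supseteq S$, and suppose that $\mathcal C$ has no solution in $\mathcal P_1(T)$. We find a subfamily with no solution in $\mathcal P_1(S)$ that has at most $2k+2$ members, and at most $\min\{k+3,6\}$ members if $T$ halves $S$. Both numbers are at least $4$, so we may assume:

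$(\ast)$ any three or fewer constraints of $\mathcal C$ have a solution in $\mathcal P_1(S)$.

*Step 1. A chain of implications.* Let $t_0<t_1<\dots$ be the $T$-knots, put $a_i=f(t_i)$, and call $[t_{i-1},t_i]$ *edge $i$*. Assign to edge $i$ the monotonicity inequality $a_i-a_{i-1}\ge0$. Assign each constraint to one edge, other than the gap, that contains its location. On that edge it reads $\phi(a_{i-1},a_i)\ge0$, where $\phi$ is affine and its two coefficients do not have opposite signs.

The resulting system is inconsistent. Let $\Sigma$ be a minimal inconsistent subsystem. By Farkas' lemma and minimality, we can multiply its inequalities by positive numbers so that their left sides add up to $-1$. Let $i_0$ and $i_1$ be the first and last edges used by $\Sigma$. Neither is the gap, because the gap carries a single inequality, whose outer variable could not cancel.

For an $S$-cell $E$, let $K_E$ be the set of non-decreasing affine functions on $E$ that satisfy the constraints of $\Sigma$ assigned to edges in $E$. This is a finite intersection of half-planes in $\mathbb R^2$. It is non-empty by $(\ast)$ and Helly's theorem. Hence edges $i_0$ and $i_1$ lie in different $S$-cells.

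Let $\Psi_i$ be the sum of the left sides in $\Sigma$ over the edges up to $i$. It involves no variable after $a_i$, and $-1-\Psi_i$ involves none before $a_i$. So $\Psi_i$ is an affine function of $a_i$ alone. For $i_0\le i<i_1$ it is not constant: otherwise $\Psi_i$ or $-1-\Psi_i$ would be a negative constant, contrary to minimality. In particular, every edge from $i_0$ to $i_1$ is used.

Suppose that $\nu$ of the two outer variables $a_{i_0-1},a_{i_1}$ occur in $\Sigma$. An outer variable that occurs must cancel, so its edge carries at least two inequalities. Thus $|\Sigma|\ge i_1-i_0+1+\nu$. Since $\Sigma$ involves $i_1-i_0+\nu$ variables, Helly's theorem and minimality give the reverse inequality. Therefore each edge $i$ with $i_0<i<i_1$ carries exactly one inequality of $\Sigma$, namely
$$
\Psi_i(a_i)\ge\Psi_{i-1}(a_{i-1}).\tag{1}
$$

For $i_0\le i<i_1$, call $t_i$ *positive* or *negative* according to the slope of $\Psi_i$, and let $v(t_i)$ be the zero of $\Psi_i$. Say that $f$ *passes* $t_i$ if $\Psi_i(f(t_i))\ge0$, and that it *fails* $t_i$ otherwise. Passing means $f(t_i)\ge v(t_i)$ at a positive knot, and $f(t_i)\le v(t_i)$ at a negative one. From (1) we obtain the following.

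- If (1) is a monotonicity inequality, both ends of the edge are positive and have the same value of $v$.
- If (1) is a constraint, the ends of the edge have opposite signs.
- A function that satisfies (1) and passes $t_{i-1}$ also passes $t_i$.

In particular, no two negative knots are adjacent, and the knots $1$ and $2$ are never negative.

*Step 2. Shortening the chain.* Call an $S$-knot $t$ that has a sign a *source* if there are at most two constraints in $\mathcal C$ all of whose common solutions in $\mathcal P_1(S)$ pass $t$. Call it a *sink* if there are at most two constraints all of whose common solutions in $\mathcal P_1(S)$ fail $t$.

Let $t$ be such a knot and an endpoint of the $S$-cell $E$. We claim:
$$
\text{if all members of }K_E\text{ pass }t,\text{ then }t\text{ is a source; if all fail }t,\text{ then }t\text{ is a sink.}\tag{2}
$$
Indeed, add to the half-planes defining $K_E$ the half-plane of affine functions that fail $t$ (respectively, pass $t$). By Helly's theorem, at most three of these sets already have empty intersection. The added one is among them, since $K_E\neq\emptyset$. This proves (2).

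Adding up the inequalities of $\Sigma$ in the $S$-cell that contains edge $i_0$, we see from (2) that the right endpoint of this cell is a source. Likewise, the left endpoint of the $S$-cell that contains edge $i_1$ is a sink. We can therefore choose a source $\xi$ and a sink $\zeta\ge\xi$ with $\zeta-\xi$ minimal. Then $(\xi,\zeta]$ contains no source and $[\xi,\zeta)$ contains no sink.

Let $\ell$ be the number of constraints of $\Sigma$ on the edges in $[\xi,\zeta]$. Together with the constraints witnessing the source and the sink, they have no solution in $\mathcal P_1(S)$, because a solution would pass $\xi$ and hence $\zeta$. This subfamily has at most $\ell+4$ members, so it remains to bound $\ell$.

*Step 3. At most one constraint per cell.* Let $E\subseteq[\xi,\zeta]$ be an $S$-cell. Its left endpoint is not a sink, so by (2) some $G\in K_E$ passes it, and hence passes every $T$-knot in $E$. Its right endpoint is not a source, so some $H\in K_E$ fails it, and hence fails every $T$-knot in $E$.

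The affine function $G-H$ is then strictly positive at the positive knots of $E$ and strictly negative at the negative ones. So the sign of the knots changes at most once in $E$, and $E$ carries at most one constraint of $\Sigma$.

The interval $[\xi,\zeta]$ omits the first and last $S$-cells, so $\ell\le2k-2$. Taking $T=S$ proves (i). It also follows that every negative knot in $[\xi,\zeta]$ is an $S$-knot.

*Step 4. At most one negative knot.* Assume now that $T$ halves $S$, and suppose that $b<b'$ are consecutive negative knots in $[\xi,\zeta]$. The $T$-knots strictly between them are positive and share one value $w$ of $v$. The interval $[b,b']$ carries exactly two constraints of $\Sigma$, on its first and last edges.

Since $b$ is not a sink, some $G\in\mathcal P_1(S)$ satisfies these two constraints and passes $b$. It then passes every $T$-knot in $[b,b']$. The $T$-knot $t$ following $b$ lies in the first half of an $S$-cell $[b,c]$ with $c\le b'$. As $G$ is non-decreasing and affine on this cell,
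$$
w\le G(t)\le\frac{G(b)+G(c)}2\le\frac{G(b)+G(b')}2\le\frac{v(b)+v(b')}2 .
$$

Since $b'$ is not a source, some $H\in\mathcal P_1(S)$ satisfies the two constraints and fails $b'$. It then fails every $T$-knot in $[b,b']$. The $T$-knot $t'$ preceding $b'$ lies in the second half of an $S$-cell $[c',b']$ with $c'\ge b$. Therefore
$$
w>H(t')\ge\frac{H(c')+H(b')}2\ge\frac{H(b)+H(b')}2>\frac{v(b)+v(b')}2 .
$$

The two displays contradict each other. So $[\xi,\zeta]$ contains at most one negative knot, and $\ell\le2$.

If $k=1$, Step 3 gives $\ell=0$. If $k=2$, a negative knot in $[\xi,\zeta]$ is an $S$-knot other than $0,1,2,3$. It is thus the right end of the first cell or the left end of the last one. So it is an endpoint of $[\xi,\zeta]$, and $\ell\le1$. In all cases $\ell+4\le\min\{k+3,6\}$, which proves (ii). ∎

### Proof of Theorem 3.2

The lower bounds follow from Theorem 3.4 and Lemma 4.1(a). For the upper bounds we construct critical families of the required sizes.

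*Step 1. The grid of the data.* Let $x_0<\dots<x_{2k+1}$ be the $S$-knots, so that $x_k=1$ and $x_{k+1}=2$. Choose signs $\eta_i$ with $\eta_k=\eta_{k+1}=1$ and $\eta_i=-\eta_{i-1}$ for $i\ne k+1$. Let $\varphi(x)=x-1$ on $[0,1]$ and $\varphi(x)=x-2$ on $[2,3]$. Let $2\varepsilon$ be the length of the shortest cell. For $f\in\mathcal P_1(S)$ put $y_i=\eta_i(f(x_i)-\varphi(x_i))/\varepsilon$, and consider
$$
y_0\ge1,\qquad y_i\ge y_{i-1}\quad(1\le i\le2k+1,\ i\ne k+1),\qquad y_{2k+1}\le0 .
$$
These are $2k+2$ constraints, because $y_i-y_{i-1}$ is a non-zero multiple of the value of $f-\varphi$ at the midpoint of $[x_{i-1},x_i]$. Monotonicity gives $y_{k+1}\ge y_k$, so they have no common solution in $\mathcal P_1(S)$.

If one of them is omitted, the rest are satisfied by the sequence $(y_i)$ that equals $1$ before the omitted inequality and $0$ after it. This sequence has $y_k=y_{k+1}$. By the choice of $\varepsilon$, it defines a non-decreasing $f$. The family is therefore critical.

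*Step 2. Clamps.* Fix a grid $T\supseteq S$. Let $t\in(0,1]$ be an $S$-knot, let $[t-2d,t]$ be the $T$-cell ending at $t$, and let $R>0$. On $\mathcal P_1(T)$, the two constraints
$$
f(t-2d)\le y-2R,\qquad f(t-d)\ge y-R
$$
force $f(t)=2f(t-d)-f(t-2d)\ge y$. With both inequalities reversed, they force $f(t)\le y$. We call such a pair a *left clamp*.

If $|y'-y|\le R$, either one of the two constraints is satisfied, with equality, by a non-decreasing affine function on $[0,t]$ with value $y'$ at $t$. If $y'=y$, a single such function satisfies both.

Symmetrically, if $[2,2+2d]$ is a $T$-cell, the *right clamp* $f(2+d)\le y+R$, $f(2+2d)\ge y+2R$ forces $f(2)\le y$. It has the same properties on $[2,3]$.

*Step 3. Finer grids.* For each omitted constraint, we give the values of a solution $g\in\mathcal P_1(S)$ between the two clamps, always with $g(2)=g(1)$. Step 2 extends $g$ to both sides. Below, $K$ is a large constant and $R=K+1$.

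For $k=1$, take clamps forcing $f(1)\ge1$ and $f(2)\le0$. These four constraints are inconsistent. Take $g(1)=0$ if a left constraint is omitted, and $g(1)=1$ if a right one is omitted.

For $k\ge2$, put $b=x_{k-1}$. Let $x$ and $x'$ be the midpoints of the $T$-cells ending and starting at $b$. The constraint $f(x')\ge1$ and a right clamp forcing $f(2)\le1$ make $f$ equal to $1$ on $[x',1]$. This interval contains half of the $T$-cell starting at $b$, so these three constraints force $f(b)=1$ on $\mathcal P_1(T)$.

For $k=2$, add a left clamp forcing $f(b)\le0$. The five constraints are inconsistent. Take $(g(b),g(1))$ equal to $(1,1)$, $(0,1)$ or $(0,K)$, according as the omitted constraint belongs to the left clamp, is $f(x')\ge1$, or belongs to the right clamp.

For $k\ge3$, put $a=x_{k-2}>0$, and add instead the constraint $f(x)\le0$ and a left clamp forcing $f(a)\ge0$. These make $f$ vanish on $[a,x]$, and so force $f(b)=0$. The six constraints are inconsistent, and any five are solved as follows.

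| Omitted constraint | $g(a)$ | $g(b)$ | $g(1)$ |
|---|---|---|---|
| one of the left clamp | $-K$ | $1$ | $1$ |
| $f(x)\le0$ | $0$ | $1$ | $1$ |
| $f(x')\ge1$ | $0$ | $0$ | $1$ |
| one of the right clamp | $0$ | $0$ | $K$ |

We have obtained critical families for $(\mathcal P_1(S),\mathcal P_1(T))$ of sizes $4$, $5$ and $6$, respectively. Lemma 4.1(b) completes the proof. ∎

Corollary 3.3 is the case $k=2^m$, since $S_l$ halves $S_m$ for $l>m$.

### Proof of Theorem 3.5

*Step 1. The lower bound.* A triangular fuzzy set has support function $\langle u,b\rangle+(1-\alpha)s_C(u)$, where $s_C$ is the support function of $C\ni0$. Let $\mathcal C$ be a finite family of constraints, any $(p+1)^2$ or fewer of which have a solution in $\mathcal T_p$. By Lemma 4.1(a), it suffices to solve all of them in $\mathcal T_p$.

For each $\mathcal E\subseteq\mathcal C$ with $|\mathcal E|\le p+1$, let $Q(\mathcal E)\subseteq\mathbb R^p$ be the set of apexes of the triangular solutions of $\mathcal E$. It is convex, since convex combinations of solutions are solutions. Any $p+1$ of these sets meet, so by Helly's theorem they all contain some point $b$.

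Fix this apex. The constraints at level $1$ then hold. The others become upper constraints $s_C(u)\le y$ or lower constraints $s_C(u)\ge y$, and any $p+1$ of them are satisfied by some compact convex $C\ni0$. To an upper constraint attach the halfspace $\{z:\langle u,z\rangle\le y\}$, which contains $0$. To a lower constraint attach $\{z:\langle u,z\rangle\ge y\}$.

Fix one lower constraint. Its halfspace and any $p$ upper halfspaces have a common point, namely a maximizer of $\langle u,\cdot\rangle$ over a set $C$ that solves these constraints. Any $p+1$ upper halfspaces contain $0$. By Helly's theorem, some point lies in the lower halfspace and in all the upper ones. Choose such a point for each lower constraint, and let $C$ be the convex hull of these points and $0$. The pair $(b,C)$ solves $\mathcal C$.

*Step 2. A critical family.* Let $v_0,\dots,v_p$ be unit vectors with $\langle v_i,v_j\rangle=-1/p$ for $i\ne j$, so that $\sum_jv_j=0$. Let $\Delta$ be their convex hull. For each $j$ choose a basis $u_{j1},\dots,u_{jp}$ of unit vectors with $v_j=\sum_l\lambda_{jl}u_{jl}$ and all $\lambda_{jl}>0$. Take these vectors so close to $v_j$ that $\langle u_{jl},v_i\rangle<\langle u_{jl},v_j\rangle$ for $i\ne j$. For a small $\varepsilon>0$, consider the $(p+1)^2$ constraints
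$$
U_{jl}:\ s_A(u_{jl},0)\le\langle u_{jl},v_j\rangle,\qquad L_j:\ s_A(v_j,\tfrac12)\ge\tfrac{1+\varepsilon}2\qquad(0\le j\le p,\ 1\le l\le p).
$$
By sublinearity, the $U_{jl}$ give $s_A(v_j,0)\le1$. For $A\in\mathcal T_p$ with apex $b$ we have $2s_A(v_j,\frac12)=s_A(v_j,0)+\langle v_j,b\rangle$, so $L_j$ then gives $\langle v_j,b\rangle\ge\varepsilon$. Summing over $j$ yields a contradiction.

If $L_j$ is omitted, take $b=-p\varepsilon v_j$ and $A_0=\Delta$. Then $b\in\Delta$ and $\langle v_i,b\rangle=\varepsilon$ for $i\ne j$, so the remaining constraints hold.

If $U_{jl}$ is omitted, choose $w$ orthogonal to every $u_{jl'}$ with $l'\ne l$ and such that $\langle v_j,w\rangle=1$. This is possible because $\lambda_{jl}>0$. Keep the same $b$, and let $A_0$ be the convex hull of $\Delta$ and the point $v_j+(p+1)\varepsilon w$. Now $L_j$ holds too. The new point satisfies $U_{jl'}$, $l'\neq l$, with equality. For small $\varepsilon$ it satisfies the upper constraints with first index $i\ne j$ strictly. So the family is critical, and Lemma 4.1(b) applies. ∎

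### Proof of Theorem 3.6

It suffices to take $p=2$. In higher dimensions we place $\mathcal X$ and $M$ in a coordinate plane, and prove (ii) using only the directions in that plane.

*Step 1. A long inconsistent system.* Fix $n\ge1$. Let $f(x,\beta)$ be a function on $[0,2n+1]\times[-1,2]$ that is affine in $\beta$ and convex in $x$ on each interval $[j,j+1]$, $j=0,\dots,2n$. We claim that $f$ cannot satisfy both
$$
f(0,2)\le0,\qquad f(2n+1,2)\ge2,\tag{3}
$$
and, for every such $j$,
$$
f(j+\tfrac12,2)\le0,\quad f(j+\tfrac14,1)\ge0,\quad f(j,-1)\le0,\quad f(j+1,0)\le0.\tag{4}
$$
Suppose that $f(j,2)\le0$. Apply the four inequalities of (4) in order, using alternately convexity in $x$ and affinity in $\beta$. They give
$$
f(j+\tfrac14,2)\le0,\quad f(j+\tfrac14,-1)\ge0,\quad f(j+1,-1)\ge0,\quad f(j+1,2)\le0 .
$$
By induction $f(2n+1,2)\le0$, which contradicts (3).

*Step 2. A random function that rarely violates each inequality.* For $x,\beta\in\mathbb R$ put $h(x,\beta)=\beta-4\operatorname{dist}(x,\mathbb Z)$. Both $0$ and $h$ are convex in $x$ on each $[j,j+1]$, and both satisfy (4). For $i\in\{0,\dots,2n\}\setminus\{n\}$ define
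$$
g_i(x,\beta)=\begin{cases}(x-i)\beta,&i\le x\le i+1,\\ h(x,\beta),&i+1\le x\le2n+1,\\ (2n+2-x)\beta,&2n+1\le x\le2n+2,\\ 0,&\text{otherwise.}\end{cases}
$$
This function is continuous and affine in $\beta$. It satisfies (3), and it satisfies (4) for every $j\ne i$. If $i$ is uniform on its $2n$ values, each inequality in (3) and (4) is therefore violated with probability at most $1/(2n)$.

*Step 3. A pointwise median.* Restrict $\beta$ to an interval $[-L,L]$ with $L\ge4$. Let $g_*=0$ for $x\le n$ and $g_*=g_0$ for $x\ge n+1$. For $0\le y\le1$ put
$$
g_*(n+y,\beta)=\begin{cases}y\beta,&\beta\le0,\\ \max\{0,\ \beta-L(1-y)\},&\beta\ge0.\end{cases}
$$
On $[n,n+1]$ the function $g_*$ lies between $0$ and $h$. Indeed, $h\le\beta\le y\beta\le0$ when $\beta\le0$, and $\beta-L(1-y)\le h$ always. On this interval, half of the $g_i$ equal $0$ and half equal $h$. To its left $g_*=g_i$ for all $i>n$, and to its right $g_*=g_i$ for all $i<n$. Thus $g_*(x,\beta)$ is always a median of the values $g_i(x,\beta)$.

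We call the $g_i$ and $g_*$ *profiles*. Each profile is Lipschitz on $\mathbb R\times[-L,L]$, vanishes for $x\notin[0,2n+2]$, and is convex in $x$ between consecutive integers.

*Step 4. Support functions.* Consider the norm
$$
Z(u)=\sum_{j\ge0}2^{-j}|u_1-ju_2|,\qquad u=(u_1,u_2)\in\mathbb R^2 .
$$
The function $Z(\cdot,1)$ is affine between consecutive integers, and its slope has a positive jump at each integer $j\ge0$.

Enumerate as $(n_r,I_r)$, $r\ge1$, all the pairs formed by a positive integer and a non-degenerate closed interval in $[0,1]$ with rational endpoints. Let $\beta_r$ be the increasing affine map taking $I_r$ onto $[-1,2]$, and choose $L_r\ge4$ with $\beta_r([0,1])\subseteq[-L_r,L_r]$. Choose integers $m_r\ge0$ such that the intervals $[m_r,m_r+2n_r+2]$ are disjoint. For a profile $g$ with parameters $(n_r,L_r)$, put
$$
\tilde g(u,\alpha)=u_2\,g\big(u_1/u_2-m_r,\ \beta_r(\alpha)\big)\quad\text{if }u_2>0,\qquad\tilde g(u,\alpha)=0\quad\text{otherwise.}
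$$
Choose $\varepsilon_r>0$ so small that, for each of these finitely many profiles and all $u,\alpha,\alpha'$:

- (a) $\varepsilon_r|\tilde g(u,\alpha)|\le2^{-r}Z(u)$ and $\varepsilon_r|\tilde g(u,\alpha)-\tilde g(u,\alpha')|\le2^{-r}Z(u)|\alpha-\alpha'|$;
- (b) $2^{-r}Z+\varepsilon_r\tilde g(\cdot,\alpha)$ is sublinear.

Condition (a) can be met because the profiles are bounded and Lipschitz and $Z$ is a norm.

For (b), restrict the function to the line $u_2=1$. It is convex between consecutive integers. At the finitely many integers where the profile may have a kink, the jumps in the slope of $2^{-r}Z$ dominate once $\varepsilon_r$ is small. So the restriction is convex, and by homogeneity the function is convex on $\{u_2>0\}$. Near every other non-zero point it equals $2^{-r}Z$. It is therefore convex along every line that misses the origin, and along all lines by continuity.

Given one profile $g^{(r)}$ for each $r$, define
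$$
s(u,\alpha)=(2-\alpha)Z(u)+\sum_{r\ge1}\varepsilon_r\tilde g^{(r)}(u,\alpha)=(1-\alpha)Z(u)+\sum_{r\ge1}\big(2^{-r}Z(u)+\varepsilon_r\tilde g^{(r)}(u,\alpha)\big).
$$
By (b), $s$ is sublinear in $u$. By (a), it is continuous and non-increasing in $\alpha$, and it is at most $3Z(u)$. So it is the support function of an element of $\mathcal F_c(\mathbb R^2)$.

Let $\mathcal X$ be obtained by choosing each $g^{(r)}$ uniformly among the corresponding $g_i$, independently over $r$. Then $\mathcal X$ is bounded and trapezoidal. Let $M$ be obtained by choosing $g^{(r)}=g_*$ for every $r$. In each direction $u$, at most one index $r$ contributes. By Step 3, $s_M(u,\alpha)$ is a median of $s_{\mathcal X}(u,\alpha)$, which proves (i).

*Step 5. Depth zero.* Let $A$ be as in (ii), and let $n\ge1$. Choose $r$ such that $n_r=n$ and the functions $s_A(u,\cdot)$ are affine on $I_r$. With $u=(m_r+x,1)$ and $\alpha=\beta_r^{-1}(\beta)$, put
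$$
f(x,\beta)=\varepsilon_r^{-1}\big(s_A(u,\alpha)-(2-\alpha)Z(u)\big).
$$
Under this substitution, (3) and (4) become finitely many constraints on $A$. By Step 2, $\mathcal X$ violates each of them with probability at most $1/(2n)$.

The function $f$ is affine in $\beta\in[-1,2]$. It is convex in $x$ between consecutive integers, because $Z(\cdot,1)$ is affine there. By Step 1, $A$ violates one of the constraints, and hence $D_{FT}(A;\mathcal X)\le1/(2n)$. As $n$ is arbitrary, (ii) follows.

Finally, for a fixed grid $T$, one index $r$ serves all of $\mathcal P_p(T)$. Lemma 4.1(b) with $\tau=1/(2n)$ then gives the statement for continuous fuzzy random variables. ∎

## 5. On the computation of a deep polygonal fuzzy number

Let $f_1,\dots,f_n\in\mathcal P_1(S)$ be an unfolded sample, and let $T$ consist of $S$ and the midpoints of its $k$ cells. Write $f_{(j)}(x)$ for the $j$-th smallest of the values $f_i(x)$. An element $f\in\mathcal P_1(T)$ has sample depth at least $j/n$ exactly when
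$$
f_{(j)}(x)\le f(x)\le f_{(n+1-j)}(x)\qquad\text{for all }x.\tag{5}
$$

**Proposition 5.1.** *For $1\le j\le n$, the elements of $\mathcal P_1(T)$ with sample depth at least $j/n$ form a polyhedron in $\mathbb R^{4k+2}$. It is defined by $O(kn^2)$ inequalities, each in at most two variables, and it is non-empty for $j\le\lceil n/6\rceil$.*

*Proof.* On each $S$-cell, two observations either coincide or meet at most once. Between consecutive points of the set formed by these crossings and the $T$-knots, the three functions in (5) are affine. So it suffices to impose (5) at those $O(kn^2)$ points, together with monotonicity. Non-emptiness follows from Theorem 3.2 applied to the empirical distribution, since sample depths are multiples of $1/n$. ∎

A binary search over $j$ thus finds a deepest element of $\mathcal P_1(T)$ with $O(\log n)$ linear programs. Its depth is controlled at all levels $\alpha\in[0,1]$, unlike that of the interpolated median in Example 3.1.

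## 6. Concluding remarks

On the real line, a deep summary of polygonal data needs only one extra level per cell. This guarantees depth $1/6$ however finely the data were recorded, and further fixed levels do not improve the worst case. In higher dimensions, triangular data admit a deep triangular summary, whereas a summary of trapezoidal data may need to bend on every interval of levels just to have positive depth.

Two questions remain open. For a refinement $T$ that does not halve $S$, our proofs place the constant between $1/(2k+2)$ and $1/\min\{k+3,6\}$, but do not determine it. Also, the levels of the variable in Theorem 3.6 have infinitely many edges. It would be useful to know how fast the constant for trapezoidal data in the plane decays with the number of vertices allowed in each level.
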